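# THE NUMBER OF INTEGRALS IN AN EXACT PENALTY FUNCTION FOR SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The penalty function of Conn and Gould is formed from two integrals over the violated set. This paper determines how many such integrals are needed if a penalty is to be exact and to grow at most linearly away from the solution. For linear problems in $n$ variables, with a fixed polynomial basis and an arbitrary polynomial right-hand side, the answer is exactly $n$. The integrals may be combined by any function. We require that the penalty be computable from them however the constraint is scaled, and that the integrands satisfy regularity and homogeneity conditions on some ball. For continuously weighted powers of the violation, $n-1$ integrals give no better a worst-case growth exponent at regular solutions than one integral does, and we find that exponent. When the index set is an interval, an explicit generalisation of the Conn–Gould penalty with $4n-2$ integrals is exact, with linear growth, at every regular solution.

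*Key words:* Semi-infinite programming, exact penalty functions, integral penalties, lower bounds.

## Introduction

The $\ell_1$ penalty of nonlinear programming has two useful properties. It is exact, and it grows only linearly as one leaves the solution. In semi-infinite programming the maximum violation has both properties (see, for example, Price and Coope (1996) and Bigi and Tomassini (2026)), but evaluating it is a global optimization problem. It is therefore attractive to use integrals instead.

The integral of the violation (Pietrzykowski (1970)) is in general too weak to be exact. Conn and Gould (1987) divided it by the measure of the violated set, and proved exactness for a class of convex–concave problems. They also stated a general exactness theorem, to which we return in Section 2. Later integral methods take fractional powers (Yang, Chen and Zhou (2016)), introduce an auxiliary variable (Lin et al. (2014)), or drive a parameter to a limit (Auslender, Goberna and López (2009)). This leaves open whether some other formula, in a few well-chosen integrals, has both properties of the $\ell_1$ penalty.

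We know of no earlier lower bound for this question. The closest result is that of Wagstaff et al. (2019), who show that the maximum of $M$ numbers cannot be recovered from fewer than $M$ sums of continuous functions of them. Their argument needs the exact value of the maximum. A penalty need only estimate it within a constant factor, and for finitely many nonnegative numbers one sum does that. The obstruction in this paper is different: a tall, narrow violation can be hidden behind several low, wide ones. We use it to construct two points at which all the integrals agree. Exhibiting two inputs with the same information is the usual strategy of information-based complexity (Traub, Wasilkowski and Woźniakowski (1988)).

In Section 1 we define the penalties and show that $n$ integrals suffice for linear problems. In Section 2 we find the best growth exponent obtainable from fewer than $n$ power integrals, and give an explicit penalty for problems on an interval. In Section 3 we prove the lower bound for general integrands, and examine what happens without scale invariance. Section 4 lists some open questions.

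## 1. The problem and the penalty functions

Let $T=[0,1]^p$, and let $f$ and $g$ be twice continuously differentiable. We study

$$\text{SIP:}\quad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x,t)\le 0\quad \forall t\in T.$$

Write $g_x=g(x,\cdot)$, $\Omega(x)=\{t\in T: g_x(t)>0\}$ and $v(x)=\max_T[g_x]_+$. The letters $c$ and $C$ denote positive constants that may change from line to line. A local solution $x^*$ is called *regular* if it satisfies the next two assumptions.

**Assumption 1.** The gradients $\nabla_xg(x^*,t)$ at the active points $t$ are linearly independent.

**Assumption 2.** Each active point, as a maximizer of $g(x^*,\cdot)$ on $T$, satisfies strict complementarity and the second-order sufficient conditions.

A *penalty* is a function $P$ that vanishes on the feasible set. It is *exact* at $x^*$ if $x^*$ locally minimizes $\mu f+P$ for some $\mu>0$. It has *linear growth* at $x^*$ if $P(x)=O(|x-x^*|)$. Linear growth is weaker than Lipschitz continuity, and holds whenever $0\le P\le Cv$.

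Under Assumption 1, any penalty with $P\ge cv$ near $x^*$ is exact. Indeed, choose $d$ with $\nabla_xg(x^*,t)^Td=-1$ at the active points. Then $x+2v(x)d$ is feasible for $x$ near $x^*$, so $f(x)\ge f(x^*)-Cv(x)$.

Most of our lower bounds need only linear problems. Fix $n\ge2$ and linearly independent polynomials $a_1=1,a_2,\dots,a_n$. Let LSIP be the class of problems in which $f$ is linear and

$$g(x,t)=a(t)^Tx-b(t),\qquad b\text{ a polynomial}.$$

Here subtracting $v(x)$ from $x_1$ restores feasibility, so $P\ge cv$ implies exactness at every solution.

Given integrands $\psi=(\psi_1,\dots,\psi_N)$ and a function $h$ on $T$, put

$$I(h)=\int_{\{h>0\}}\psi(t,h(t),\nabla h(t))\,dt\in\mathbb R^N .$$

We say that $P$ is *built from* $\psi$ if $P(x)=F(I(g_x))$ for some function $F$. The function $F$ may be discontinuous and may depend on the problem. We call such a $P$ *scale invariant* if, for each $\sigma>0$, it can also be written as $F_\sigma(I(\sigma g_x))$. This says that $P$ can be computed from the integrals whatever the units of the constraint.

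Scale invariance holds for every positively homogeneous formula. It is automatic for the *power integrands*

$$\psi_j=w_j(t)u^{q_j},\qquad w_j\in C(T),\quad q_j\ge0, \tag{1.1}$$

where $u$ stands for the value of $h$. The Conn–Gould penalty is built from $\psi=(1,u)$.

**Proposition 1.1.** *For every problem in LSIP, $v$ is built from the $n$ power integrands $\psi_j=a_j(t)u$.*

**Proof.** For any $x$ and $y$,

$$\int_T([g_x]_+-[g_y]_+)^2\,dt\le\int_T([g_x]_+-[g_y]_+)(g_x-g_y)\,dt=(x-y)^T(I(g_x)-I(g_y)).$$

Equal integrals therefore imply $v(x)=v(y)$. □

We shall show that $n$ cannot be reduced, even among the following much more general integrands.

**Assumption 3.** There is an open ball $B\subset T$ such that, for $t\in B$, $u>0$ and $\xi\ne0$:

(i) $\psi_j(t,u,\xi)$ is continuous, is locally Lipschitz in $u$ for fixed $(t,\xi)$, and is bounded when $u$ is bounded and $|\xi|=1$;

(ii) $\psi_j(t,u,s\xi)=|s|^{r_j}\psi_j(t,u,\xi)$ for all real $s\ne0$, where $r_j\ge0$, and $r_j=0$ if $p=1$.

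Outside $B$ we ask only that the integrals exist, so singular weights are allowed. Part (ii) holds for every integrand that does not involve the gradient. Power integrands satisfy the assumption on every ball in $T$.

Our main examples have a common form. Let $N=n-1$, and take points $t_0,\dots,t_N$ for which $a(t_0),\dots,a(t_N)$ are linearly independent. For any $t_0$, this can be arranged by an arbitrarily small change of $t_1,\dots,t_N$, since the determinant is a nonzero polynomial in those points. Let $b\ge0$ on $T$ vanish exactly at the $t_i$, and put

$$z_i=a(t_i)^Tx,\qquad f(x)=-\sum_{i=0}^N z_i. \tag{1.2}$$

Feasibility implies $z\le0$. Hence $x^*=0$ is the unique solution, Assumption 1 holds, and all multipliers equal one.

Let $\ell_0,\dots,\ell_N$ be the basis of $\operatorname{span}\{a_j\}$ in which $\ell_i$ is one at $t_i$ and zero at the other chosen points. For $\delta>0$, $K\ge0$ and $y\in(0,\infty)^N$, let $x_\delta(K,y)$ be the point with $z=\delta(K,y)$. At this point $g_x/\delta$ equals

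$$h_\delta(K,y)=K\ell_0+\sum_{i=1}^Ny_i\ell_i-b/\delta .$$

As $x\to0$, the violated set eventually lies in any prescribed neighbourhoods of the $t_i$. If $P$ is exact, then for some $\mu>0$

$$P(x_\delta(K,y))\ge\mu K\delta\qquad\text{whenever }x_\delta(K,y)\text{ is near }0. \tag{1.3}$$

Two lemmas are needed. For a subspace $L\subseteq\mathbb R^p$, write $s=s'+s''$ with $s'\in L$ and $s''\perp L$, and define

$$m_L(s)=|s'|^2+|s''|^4,\qquad \omega=(p+\dim L)/4 .$$

Put $d_\delta=\delta^{1/2}$ if $L=\mathbb R^p$, and $d_\delta=\delta^{1/4}$ otherwise.

**Lemma 1.2.** *Let Assumption 3 hold, with $\psi$ independent of $\xi$ if $L=\{0\}$. Let $U\subset B$ be a closed ball centred at $\bar t$, on which $b(t)=\hat\beta(t)m_L(t-\bar t)$ for a positive polynomial $\hat\beta$, and put $\beta=\hat\beta(\bar t)$. Along a sequence $\delta\to0$, let $R_\delta$ be polynomials with*

$$R_\delta(\bar t)\to y>0,\qquad d_\delta\max_U|\nabla R_\delta|\to0 .$$

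*Then the contribution of $U$ to $I_j(R_\delta-b/\delta)$ is $\delta^{\omega-r_j/2}(\Theta_j(y)+o(1))$, where*

$$\Theta_j(y)=\int_{\{\beta m_L(s)<y\}}\psi_j(\bar t,\ y-\beta m_L(s),\ 2\beta s')\,ds. \tag{1.4}$$

**Proof.** See Appendix 1. □

The sequences in this lemma are arbitrary. When $\Theta$ is continuous, the lemma therefore gives convergence for $h_\delta(0,y)$ that is uniform on compact sets of $y$. Also, for small fixed $\delta$, $I(h_\delta(0,y))$ is continuous on such sets. This follows by bounded convergence, because a nonconstant polynomial and its gradient vanish only on null sets.

**Lemma 1.3.** *Let $H:(0,\infty)^N\to\mathbb R^N$ have a nonsingular derivative $A$ at $y^*$. There are a closed ball $Y\subset(0,\infty)^N$ about $y^*$ and an $\varepsilon>0$ with the following property. If $G:Y\to\mathbb R^N$ is continuous, $|G-H|\le\varepsilon$ on $Y$, and $|\zeta-H(y^*)|\le\varepsilon$, then $G(y)=\zeta$ for some $y\in Y$.*

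**Proof.** Take the radius $\varrho$ so small that $|A^{-1}(H(y)-H(y^*))-(y-y^*)|\le\varrho/2$ on $Y$, and put $\varepsilon=\varrho/(4\|A^{-1}\|)$. Then $y\mapsto y-A^{-1}(G(y)-\zeta)$ maps $Y$ into itself. Apply Brouwer's theorem. □

## 2. The case of power integrands

In this section we fix $q>0$ and put

$$\alpha=\frac{2q+p}{2q+2p}\in(\tfrac12,1).$$

**Theorem 2.1.** *Let $\psi$ consist of $N<n$ power integrands (1.1), with all $q_j\le q$. There is a problem in LSIP, with a unique and regular solution $x^*$, for which every penalty built from $\psi$ and exact at $x^*$ satisfies*

$$\limsup_{x\to x^*}\frac{P(x)}{|x-x^*|^{\alpha}}>0 .$$

**Proof.** Discard any integrand that is a linear combination of the others, and then add suitable monomials in $t$ multiplied by $u^q$. No penalty is lost, so we may assume that $N=n-1$ and that the $\psi_j$ are linearly independent. We can then choose interior points $t_i$ and numbers $y_i^*>0$, $1\le i\le N$, with

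$$\det[\psi_j(t_i,y_i^*)]\ne0. \tag{2.1}$$

Let $t_0$ be the corner $0$ of $T$. Perturb the other points, preserving (2.1), so that the $a(t_i)$ are independent. Use the objective (1.2) and

$$b(t)=(t^{(1)}+\dots+t^{(p)})\prod_{i=1}^N|t-t_i|^2,$$

where the $t^{(k)}$ are the coordinates of $t$. All first partial derivatives of $b$ are positive at $t_0$, and its Hessian is positive definite at the other $t_i$. Thus $x^*=0$ is regular.

Apply Lemma 1.2 at $t_1,\dots,t_N$ with $L=\mathbb R^p$. The sum of the resulting functions (1.4) has components

$$H_j(y)=\gamma_j\sum_{i=1}^N\beta_i^{-p/2}w_j(t_i)\,y_i^{\,q_j+p/2},\qquad \gamma_j,\beta_i>0 .$$

The matrix $H'(y^*)$ is the matrix in (2.1) with its rows and columns multiplied by positive numbers. Take $Y$ and $\varepsilon$ from Lemma 1.3.

We consider $K=0$ and $K=K_\delta=\eta\delta^{\alpha-1}$, where $\eta\in(0,1]$ is still to be chosen. Since $\alpha>1/2$, we have $\delta^{1/2}K_\delta\to0$, so Lemma 1.2 applies in both cases.

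It remains to estimate the contribution of the corner. Near $t_0$, for small $\delta$ and $y\in Y$,

$$h_\delta(K,y)(t)\le K-c|t|/\delta .$$

The corner therefore contributes nothing when $K=0$. When $K=K_\delta\ge1$, its contribution to $I_j$ has modulus at most

$$CK_\delta^{\,q}(K_\delta\delta)^p=C\eta^{q+p}\delta^{p/2},$$

with $C$ independent of $\eta$. It follows that $\delta^{-p/2}I(h_\delta(0,\cdot))\to H$ uniformly on $Y$. Moreover, if $\eta$ is fixed small enough,

$$|\delta^{-p/2}I(h_\delta(K_\delta,y^*))-H(y^*)|\le\varepsilon$$

for all small $\delta$. Lemma 1.3 now gives $y_\delta\in Y$ with

$$I(h_\delta(0,y_\delta))=I(h_\delta(K_\delta,y^*)).$$

By scale invariance and (1.3),

$$P(x_\delta(0,y_\delta))=P(x_\delta(K_\delta,y^*))\ge\mu\eta\delta^\alpha .$$

Since $0<|x_\delta(0,y_\delta)|\le C\delta$, the theorem follows. □

The exponent is attained by a single integral, through a lower-order penalty of the familiar kind.

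**Proposition 2.2.** *At every regular solution of SIP, the penalty $P(x)=(\int_T[g_x]_+^q\,dt)^{1/(q+p)}$ is exact and is $O(|x-x^*|^\alpha)$.*

**Proof.** The functions $g_x$ are uniformly Lipschitz for $x$ near $x^*$. Hence

$$\operatorname{meas}\{g_x\ge v(x)/2\}\ge c\,v(x)^p, \tag{2.2}$$

and so $P\ge cv$. If the active set $E$ is empty there is nothing more to prove. Otherwise Assumption 2 gives $g(x,t)\le C|x-x^*|-c\operatorname{dist}(t,E)^2$, so the integral is $O(|x-x^*|^{q+p/2})$. □

For example, with $p=q=1$ and $n\ge3$, the best exponent that an exact function of the two Conn–Gould integrals can guarantee is $3/4$.

**Remark.** The Conn–Gould penalty is at most $v$, so it is not exact on the problem of Theorem 2.1 with $p=1$, $n=3$ and $\psi=(1,u)$. This can be checked directly. Violations of height $\tau$ at the endpoint and $\tau^{4/3}$ at the interior points have total integral of order $\tau^2$ and total length of order $\tau^{2/3}$. The penalty is then of order $\tau^{4/3}$, while $f$ falls by at least $\tau$.

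This problem meets the hypotheses of Theorem 3.3 of Conn and Gould (1987), provided that their Assumption 2 is read as ignoring isolated zeros, as it must be if there are to be any active points. That theorem therefore needs a further hypothesis. Their convex–concave results are not affected.

The function $F$ in Proposition 1.1 is implicit and depends on $b$. On an interval there is an explicit formula, independent of the problem, which uses fewer than four times as many integrals. For $p=1$ and $k\ge1$, define

$$P_k(x)=\max\left\{\frac{\int_{\Omega(x)}Q^2g_x\,dt}{\int_{\Omega(x)}Q^2\,dt}:\ Q\text{ a nonzero polynomial of degree}<k\right\},$$

with $P_k(x)=0$ at feasible points. Then $P_1$ is the Conn–Gould penalty. In general $P_k$ is the largest generalised eigenvalue of two $k\times k$ Hankel matrices, and is built from the $4k-2$ integrands $t^j$ and $t^ju$, $0\le j\le2k-2$. Estimating an extremum by such an eigenvalue is an idea of Lasserre (2011). He fixes the domain and lets the degree grow, whereas we fix the degree and integrate over the violated set.

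Clearly $0\le P_k\le v$, so $P_k$ has linear growth. If every $g_x$ has a null zero set, the two matrices depend continuously on $x$, and $P_k$ is continuous.

**Theorem 2.3.** *Let $p=1$.*

(i) *If $x^*$ is a regular solution of SIP and $k\ge n$, then $P_k\ge cv$ near $x^*$. In particular, $P_k$ is exact at $x^*$.*

(ii) *If $g_x$ is a polynomial of degree at most $k$, then $P_k(x)\ge v(x)/(64k^4)$.*

**Proof.** (i) There are $m\le n$ active points, and we may assume $m\ge1$. Surround them by small disjoint closed intervals $U_i\subset T$. For $x$ near $x^*$, these intervals cover $\Omega(x)$. By Assumption 2, the maximizer $t_i(x)$ of $g_x$ on $U_i$ satisfies

$$c|t-t_i(x)|^{e_i}\le g_x(t_i(x))-g_x(t)\le C|t-t_i(x)|^{e_i}\qquad(t\in U_i),$$

where $e_i=1$ at an endpoint of $T$ and $e_i=2$ otherwise.

Suppose $v=v(x)>0$, and number the points so that $v=g_x(t_1(x))$. Take $Q(t)=\prod_{i=2}^m(t-t_i(x))$. On $U_1$, $Q^2$ lies between two positive constants. For $i\ge2$, the set $\Omega(x)\cap U_i$ lies within $Cv^{1/2}$ of a zero of $Q$. Hence

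$$\int_{\Omega(x)}Q^2g_x\,dt\ge cv^{1+1/e_1},\qquad \int_{\Omega(x)}Q^2\,dt\le C(v^{1/e_1}+v^{3/2}).$$

As $1/e_1\le1$, the ratio is at least $cv$.

(ii) We use two classical inequalities (Rivlin (1990)). If a polynomial of degree at most $k$ has modulus at most one on $[-1,1]$, then its derivative has modulus at most $k^2$ there (Markov), and its modulus at any real $s$ with $|s|\ge1$ is at most $\cosh(k\operatorname{arccosh}|s|)$ (Chebyshev).

Scale $h=g_x$ so that its maximum is one. Let $J$ be the closure of a component of $\Omega(x)$ containing a maximizer. Markov's inequality, applied to $h-\frac12$, gives $|h'|\le k^2/|J|$ on $J$.

If $\Omega(x)=T$, then $h\ge\frac12$ on an interval of length $1/(2k^2)$, and $Q=1$ suffices. Otherwise $h$ vanishes at an endpoint $\tau$ of $J$. Take $Q(t)=h(t)/(t-\tau)$, so that $|Q|\le k^2/|J|$ on $J$.

Since $\operatorname{arccosh}(1+2/k^2)\le2/k$ and $\cosh2<4$, Chebyshev's inequality gives $|Q(t)|\le M:=4k^2/|J|$ for $|t-\tau|\le|J|/k^2$. Also $|Q(t)|\le1/|t-\tau|$ on $\Omega(x)$. Therefore

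$$\int_{\Omega(x)}Q^2\,dt\le\int_{\mathbb R}\min(M,1/|s|)^2\,ds=\frac{16k^2}{|J|}.$$

On the other hand,

$$\int_{\Omega(x)}Q^2h\,dt\ge\frac1{|J|^2}\int_Jh^3\,dt\ge\frac1{k^2|J|}\int_Jh^3|h'|\,dt\ge\frac1{4k^2|J|}.$$

Dividing gives the result. □

## 3. The general case

The proof of Theorem 2.1 used a corner of $T$ and the boundedness of the weights there. One might hope to avoid its conclusion by using singular weights, other functions of the violation, or the gradient of the constraint. The next example lies entirely inside the ball $B$. Its solution satisfies Assumption 1, but not Assumption 2.

**Theorem 3.1.** *Let $\psi$ satisfy Assumption 3, with $N<n$. There is a problem in LSIP, with a unique solution $x^*$ satisfying Assumption 1, for which no scale invariant penalty built from $\psi$ is both exact and of linear growth at $x^*$.*

**Proof.** Every violated set used below lies in $B$. As before, we may therefore assume that $N=n-1$ and that the $\psi_j$ are linearly independent on $\{t\in B,\ u>0,\ \xi\neq0\}$.

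If $p\ge2$, take $L=\mathbb R\nu$ for a unit vector $\nu$. If $p=1$, take $L=\{0\}$ and $\nu=1$. In both cases

$$\omega<p/2. \tag{3.1}$$

By scaling, $\int_{\{\beta m_L<\lambda\}}|2\beta s'|^{r_j}ds$ is a positive constant times $\beta^{r_j/2-\omega}\lambda^{\omega+r_j/2}$. Here the integrand is read as one when $r_j=0$. Thus (1.4), with $\bar t=t$, becomes

$$\Theta_j=\gamma(r_j)\,\beta^{r_j/2-\omega}\int_0^y\psi_j(t,u,\nu)(y-u)^{\omega+r_j/2-1}\,du,\qquad\gamma(r_j)>0. \tag{3.2}$$

We claim that these are linearly independent functions of $(t,\nu,\beta,y)$. Suppose $\sum_j\theta_j\Theta_j\equiv0$. Separating the powers of $\beta$ shows that, for each $r$, the function $\chi=\sum_{r_j=r}\theta_j\psi_j(t,\cdot,\nu)$ has zero convolution with $y^{\kappa-1}$, where $\kappa=\omega+r/2$. Convolve again with $y^{M-\kappa-1}$, for an integer $M>\kappa$. This shows that the $M$-fold integral of $\chi$ vanishes. Hence $\chi=0$ for all $t$ and $\nu$, and so $\theta=0$.

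We can therefore choose $(t_i,\nu_i,\beta_i,\bar y_i)$, $1\le i\le N$, so that the vectors $\Theta^i(\bar y_i)$ are independent, where $\Theta^i$ denotes (3.2) with parameters $(t_i,\nu_i,\beta_i)$. Choose $t_0\in B$. Since (3.2) is continuous in $t$, we may perturb $t_1,\dots,t_N$ so that $a(t_0),\dots,a(t_N)$ are also independent.

Each $\Theta^i(y)$ tends to zero with $y$, and is locally Lipschitz for $y>0$. To see the latter, use a cutoff to split $\psi_j(t_i,\cdot,\nu_i)$ into a bounded part supported near zero and a locally Lipschitz part vanishing near zero. Near the given $y$, the first part contributes a smooth function and the second a Lipschitz one. For small $y_0>0$, multilinearity now gives

$$0\ne\det[\Theta^i(\bar y_i)-\Theta^i(y_0)]=\int_{\prod_i[y_0,\bar y_i]}\det[(\Theta^i)'(y_i)]\,dy .$$

Consequently $H(y)=\sum_i\Theta^i(y_i)$ has a nonsingular derivative at some $y^*$. Take $Y$ and $\varepsilon$ from Lemma 1.3.

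Let $L_i$ be the subspace corresponding to $\nu_i$. Use the objective (1.2) and

$$b(t)=S(t)\,|t-t_0|^2\prod_{i=1}^Nm_{L_i}(t-t_i). \tag{3.3}$$

Here $S$ is a positive polynomial, chosen so that $b(t)/m_{L_i}(t-t_i)$ takes the value $\beta_i$ at $t_i$. This is possible because any positive values $S_i$ are interpolated by $S_0+\sum_{i\ge1}(S_i-S_0)\ell_i^2$, where $0<S_0<\min_{i\ge1} S_i$.

Fix $K\ge0$. Near $t_0$, uniformly for $y\in Y$,

$$h_\delta(K,y)(t)\le K+C|t-t_0|-c|t-t_0|^2/\delta .$$

The violated set near $t_0$ therefore has radius $O(\delta^{1/2})$. On it, $h_\delta=O(1)$ and $|\nabla h_\delta|=O(\delta^{-1/2})$. Its contribution to $I_j$ is $O(\delta^{p/2-r_j/2})$, which is $o(\delta^{\omega-r_j/2})$ by (3.1). Lemma 1.2 then shows that, for each fixed $K$,

$$\delta^{r_j/2-\omega}I_j(h_\delta(K,y))\to H_j(y)\quad\text{uniformly on }Y .$$

The limit does not depend on $K$. By Lemma 1.3, for every $K$ and all small $\delta$ there is a $y_\delta\in Y$ with $I(h_\delta(0,y_\delta))=I(h_\delta(K,y^*))$. If $P$ is scale invariant and exact, then

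$$P(x_\delta(0,y_\delta))=P(x_\delta(K,y^*))\ge\mu K\delta .$$

But $|x_\delta(0,y_\delta)|\le C\delta$, with $C$ independent of $K$. Since $K$ is arbitrary, $P$ does not have linear growth. □

Together with Proposition 1.1, this gives the exact count.

**Corollary 3.2.** *Consider the families $\psi$ satisfying Assumption 3 from which, for every problem in LSIP, one can build a scale invariant penalty that is exact and of linear growth at each solution. The least number of integrands in such a family is $n$.*

The condition $r_j=0$ for $p=1$ cannot be omitted. On an interval, if $g_x$ has degree at most $d$, then $\int_{\Omega(x)}(g_x+|g_x'|)\,dt$ lies between $v(x)$ and $(d+1)v(x)$. Theorem 3.1 shows that, within Assumption 3, this use of the derivative has no counterpart for $p\ge2$.

So far the constraint has been chosen after the integrands. The number needed remains of order $n$ if the integrands are designed for one known constraint.

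**Corollary 3.3.** *Let $p=1$ and $g(x,t)=\sum_{i=1}^nx_it^{i-1}-t^n$. If $\psi$ satisfies Assumption 3 and $4N+2\le n$, there are a linear objective and a solution at which no scale invariant penalty built from $\psi$ is both exact and of linear growth. In contrast, $P_n$ uses $4n-2$ integrals and has both properties at every local solution, for every objective.*

**Proof.** Carry out the proof of Theorem 3.1 with the basis $1,t,\dots,t^N$. Since all $r_j$ vanish, the $\beta_i$ merely rescale the vectors $\Theta^i$, so any $S$ that is positive on $T$ will do. Take $S=(1+t)^{n-4N-2}$.

Then (3.3) is monic of degree $n$, and so equals $-g(x^*,\cdot)$ for a feasible $x^*$. This point minimizes the affine function $-\sum_{i=0}^Ng(x,t_i)$ over the feasible set. The example of Theorem 3.1 is the restriction of this problem to an affine subspace through $x^*$, which proves the first assertion.

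The second follows from Theorem 2.3(ii), since subtracting $v(x)$ from $x_1$ restores feasibility. □

Finally we drop scale invariance, for integrands that depend on $u$ alone. Let $\psi:(0,\infty)\to\mathbb R^N$ be Borel measurable and bounded on bounded sets, and put $\Phi(y)=\int_0^y\psi\,du$. Call $\psi$ *flat* if, for some $c>0$ and all small $\delta$,

$$\min_{|\theta|=1}\ \max_{0\le y\le\delta}|\theta^T\Phi(y)|\le\exp(-c\log^2\delta).$$

Linearly independent functions that are analytic at zero are not flat, since for them the left-hand side exceeds a power of $\delta$.

**Theorem 3.4.** (i) *For each $N$ there is a problem with $p=1$ and $n=2N+1$, having a convex quadratic objective, a $C^\infty$ constraint affine in $x$, and a unique regular solution $x^*$, with the following property. If $\psi$ is not flat, then no penalty built from $\psi$ is both exact at $x^*$ and Lipschitz near $x^*$.*

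(ii) *Let $\psi(u)=\exp(-\log^2u)$ for $0<u\le1$, with $\psi(0)=0$ and $\psi(u)=u$ for $u>1$. For any $n$ and $p$, the penalty $\psi^{-1}(I(g_x))$ is exact at, and Lipschitz near, every local solution satisfying Assumption 1.*

Thus a bounded number of such integrals can give an exact Lipschitz penalty for all regular problems only by means of flat integrands, and the rate in the definition of flatness is attained.

**Proof.** Part (ii) is proved in Appendix 2. For (i), take $t_0=0$ and distinct interior points $t_1,\dots,t_N$. Let $b$ be smooth, equal to $t$ near $0$, equal to $(t-t_i)^2$ near each other $t_i$, and positive away from these points. Let $\chi_i:T\to[0,1]$ be smooth cutoffs with disjoint supports, equal to one near $t_i$. For $x=(z_0,z,\lambda)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, put

$$f=-\sum_{i=0}^Nz_i+|\lambda|^2,\qquad g=\sum_{i=0}^Nz_i\chi_i-b\Big(1+\sum_{i=1}^N\lambda_i\chi_i\Big).$$

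The unique solution is $0$, and it is regular. For $x$ near $0$ with all $z_i\ge0$,

$$I(g_x)=\Phi(z_0)+\sum_{i=1}^N(1+\lambda_i)^{-1/2}\Theta(z_i),\qquad \Theta(y)=\int_0^y\frac{\psi(u)}{\sqrt{y-u}}\,du. \tag{3.4}$$

The function $\Theta$ is continuous, and Fubini's theorem gives

$$\Phi(y)=\frac1\pi\int_0^y\frac{\Theta(u)}{\sqrt{y-u}}\,du. \tag{3.5}$$

Let $D(\delta)$ be the maximum of $|\det[\Theta(y_1),\dots,\Theta(y_N)]|$ over $[0,\delta]^N$, and let $y=y(\delta)$ attain it. If $D(\delta)=0$ for some $\delta>0$, then $\psi$ is flat by (3.5). So assume $D>0$.

Suppose that $P$ is exact with parameter $\mu$ and has Lipschitz constant $\Lambda$. Fix $K>\max(1,\Lambda\sqrt N/\mu)$. We claim that

$$D(\delta)\le\delta^{1/4}D(K\delta)\quad\text{for all small }\delta. \tag{3.6}$$

If this fails along a sequence $\delta\to0$, then (3.5) and Cramer's rule give

$$\Phi(K\delta)=\sum_i\eta_i\Theta(y_i),\qquad|\eta_i|\le(K\delta)^{1/2}\,\frac{D(K\delta)}{D(\delta)}\to0 .$$

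Put $\lambda_i=(1+\eta_i)^{-2}-1$. By (3.4), the points $(K\delta,y,0)$ and $(0,y,\lambda)$ have the same integrals. Both tend to zero, and $(0,0,\lambda)$ is feasible. Hence

$$\mu K\delta\le P(K\delta,y,0)=P(0,y,\lambda)\le\Lambda\sqrt N\,\delta,$$

contrary to the choice of $K$. This proves (3.6).

Now apply (3.6) at $\delta,K\delta,\dots,K^{m-1}\delta$, where $m=\lfloor\log(1/\delta)/(2\log K)\rfloor$. All these numbers are at most $\delta^{1/2}$. So, for small $\delta$,

$$D(\delta)\le\delta^{m/8}D(1)\le\exp(-c\log^2\delta).$$

The least singular value of $[\Theta(y_i)]$ is at most $D(\delta)^{1/N}$. Some unit vector $\theta$ therefore has $|\theta^T\Theta(y_i)|\le D(\delta)^{1/N}$ for all $i$. By maximality of the determinant, each $\Theta(u)$ with $u\le\delta$ is a combination of the $\Theta(y_i)$ with coefficients in $[-1,1]$. Thus $|\theta^T\Theta|\le ND(\delta)^{1/N}$ on $[0,\delta]$, and (3.5) shows that $\psi$ is flat. □

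## 4. Conclusions and future research

Within Assumption 3, no fixed number of integrals gives a scale invariant penalty with the exactness and linear growth of the $\ell_1$ penalty. For LSIP the number required is exactly the number of variables. For power integrals at regular solutions the transition is abrupt: the best guaranteed growth exponent is $(2q+p)/(2q+2p)$ for every $N$ from $1$ to $n-1$, while for $q\ge1$ linear growth is attained at $N=n$.

The lower bounds concern integrals of fixed integrands over the whole violated set. They do not cover penalties that treat its components separately, use higher derivatives, or introduce auxiliary variables.

Three questions remain. The first is the least number of integrals needed on an interval when the formula itself must be independent of the problem. For power integrands and regular solutions, it lies between $n$ and $4n-2$. The second is whether such a formula can use $O(n)$ power integrals when $p\ge2$. The third is the numerical value of $P_k$. We have not studied its conditioning, the effect of quadrature errors, or its infeasible local minimizers.

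## Appendix 1. Proof of Lemma 1.2

Put $h=R_\delta-b/\delta$ and substitute $t=\bar t+\delta^{1/2}s'+\delta^{1/4}s''$. Then $dt=\delta^\omega ds$, $m_L(t-\bar t)=\delta m_L(s)$, and $|t-\bar t|\le d_\delta|s|$ for $\delta\le1$. Hence, uniformly on $U$,

$$h=R_\delta(\bar t)+o(1)|s|-\hat\beta(t)m_L(s).$$

Since $m_L(s)\ge|s|^2-1$, the set where $h>0$ lies in a fixed ball of $s$-space. For small $\delta$, the substitution maps this ball into $U$. On it,

$$\delta^{1/2}\nabla_th=\delta^{1/2}\nabla R_\delta-\delta^{1/2}m_L(s)\nabla\hat\beta-\hat\beta\,(2s'+4\delta^{1/4}|s''|^2s'').$$

Thus $h\to y-\beta m_L(s)$ and $\delta^{1/2}\nabla_th\to-2\beta s'$ uniformly on the ball.

By Assumption 3(ii), the contribution of $U$, divided by $\delta^{\omega-r_j/2}$, is

$$\int_{\{h>0\}}\psi_j(t,h,-\delta^{1/2}\nabla_th)\,ds .$$

The integrand, extended by zero, is uniformly bounded. It converges to that of (1.4) outside the null set $\{\beta m_L=y\}$ and, when $L\ne\{0\}$, the null set $\{s'=0\}$. Bounded convergence completes the proof. □

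## Appendix 2. Proof of Theorem 3.4(ii)

The function $\psi$ is increasing and $T$ has measure one, so $0\le P\le v$. Put $K=2e^p$. For small $v>0$,

$$\frac{\psi(v/K)}{\psi(v/2)}=\exp\big(-p\log(2K/v^2)\big)\le v^{2p}.$$

By (2.2), $I(g_x)\ge cv^p\psi(v/2)\ge\psi(v/K)$ near $x^*$. Hence $P\ge v/K$, and $P$ is exact.

On $(0,1/e)$, the derivative $\psi'$ is increasing, and $\psi'(u)/\psi(u)=2\log(1/u)/u$ is decreasing. Considering $u\le P$ and $u>P$ separately gives, for $u,P\in(0,1/e)$,

$$\psi'(u)\le\psi'(P)\left(1+\frac{\psi(u)}{\psi(P)}\right).$$

At an infeasible $x$ near $x^*$, integration yields $\int_{\Omega(x)}\psi'(g_x)\,dt\le2\psi'(P(x))$. Differentiating $\psi(P(x))=I(g_x)$ then gives $|\nabla P(x)|\le2\max_T|\nabla_xg(x,\cdot)|$. Since $P$ is continuous and vanishes at feasible points, it is Lipschitz on a ball about $x^*$. □
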